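# Membership Inference Bounds Beyond Gaussian Noise: When Per-Step Domination Is Optimal, and How Much It Can Lose

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahloujifar, Sablayrolles, Cormode and Jha obtain the optimal membership inference bound for adaptive compositions of sampled Gaussian mechanisms by replacing every step with one worst-case pair of distributions. They note that their argument extends to any noise whose divergences $\mathbf{TV}_a$ are monotone in some notion of sensitivity, and they propose Laplace noise as a candidate.

We show that a continuous log-concave density with finite Fisher information has this monotonicity if and only if it is elliptical. Within that class, elliptical noise is also the only noise for which the per-step bound is optimal for every sensitivity set.

We then measure the loss. Take any noise with finite Fisher information, a fixed sampling rate, and a long run of small shifts from the Fisher ellipsoid. The best per-step bound overstates the limiting Gaussian parameter by an explicit factor. The supremum of this factor over symmetric noise in $\mathbb R^d$ is exactly $\sqrt d$. For $T$ steps and arbitrary noise, the bound is within a factor $O(\sqrt{\log T})$ of the true advantage, and this is tight. There are log-concave noises in dimension $O(\log T)$ for which the bound tends to $1$ while the advantage of every adversary tends to $0$.

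## 1 Introduction

A membership inference adversary sees the output of a mechanism and guesses whether a given record was in its input. Its best advantage is a total variation distance. For a long adaptive computation such as DP-SGD, this distance must be maximized over all the ways in which the record's influence can depend on earlier outputs.

Mahloujifar et al. [8] solve this problem for sampled Gaussian mechanisms. They use a family of divergences $\mathbf{TV}_a$, and prove that for Gaussian noise each of them increases with the length of the shift. One shift is therefore the worst for all $a$ at once, and it can be substituted into every step. A remark at the end of their Section 4.2 extends the argument to any noise with the same monotonicity in some notion of sensitivity. It suggests Laplace noise and the $\ell_1$ norm as an example to be checked.

Even without monotonicity, one can replace each step by a pair that dominates all allowed shifts, as numerical privacy accountants do [13]. We call the best bound of this form the *per-step bound*. This leads to our question:

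> *For which noise distributions is the per-step bound optimal, and how far from optimal can it be for the others?*

**Our contributions:**

- **A characterization.** Consider continuous log-concave densities with finite Fisher information. We prove that $\mathbf{TV}_a$ is monotone in some notion of sensitivity exactly when the noise is elliptical. This is also equivalent to optimality of the per-step bound for all sensitivity sets (Theorem 7). In dimension $d\ge2$, Laplace noise therefore fails the condition for every notion of sensitivity. Even without log-concavity, no noise with finite Fisher information is monotone in a non-Euclidean norm (Corollary 8).

- **The exact loss on long runs.** For noise with finite Fisher information, a fixed sampling rate, and small shifts from the Fisher ellipsoid, both the true advantage and the per-step bound have Gaussian limits. Their parameters differ by an explicit factor $\lambda$ (Theorem 6). Over symmetric noise in $\mathbb R^d$, the supremum of $\lambda$ is $\sqrt d$ (Theorem 12).

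- **A tight bound in the number of steps.** For any noise, sensitivity set and sampling rate, the per-step bound loses at most a factor $O(\sqrt{\log T})$. An explicit log-concave noise in dimension $O(\log T)$ loses this much (Theorem 14).

The closest earlier result is by Zhang, Ould Haye and Zhao [12]. They show that, among generalized Gaussian product distributions, only the Gaussian has divergences determined by an $\ell_q$ norm of the shift. We assume neither a parametric family nor independent coordinates, and Theorem 7 allows any notion of sensitivity.

Zhu, Dong and Wang [13] introduced dominating pairs and showed that a least one exists. Lebeda et al. [7] showed that a worst-case pair of datasets need not survive composition. Regehr et al. [10] showed that natural privacy filters are free exactly for families of queries that stay totally ordered under composition. Our results identify the noise distributions with totally ordered shifts in the class above, and quantify what a dominating pair loses.

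Our proofs borrow several ideas. Small shifts see only the distribution of the score, as in Le Cam's theory [6]. A random vector with finite variance whose projections agree up to scale is elliptical, an observation found in Eaton [4]. Suprema of profiles are suprema in the convex order, studied by Kertz and Rösler [5]. Our limit lemma is a Lindeberg argument in the spirit of the central limit theorem of [3]. Finally, we pass from the score back to the noise using the theorem of Cordero-Erausquin and Klartag on moment measures [2].

## 2 Background

### 2.1 Total variation and domination

**Profiles.** For a pair $(A,B)$ of probability distributions and $a>0$, let $\mathbf{TV}_a(B,A)=\frac12\int|dB-a\,dA|$. The *profile* of the pair is
$$J(a)=\mathbf{TV}_a(B,A)-\tfrac12|a-1|,$$
with $J(a)=0$ for $a\le0$. If $L$ is the density of the absolutely continuous part of $B$ with respect to $A$, then
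$$J(a)=\mathbb E_A(a-L)_+-(a-1)_+,\qquad \mathbf{TV}(A,B)=\mathbb E_A(1-L)_+. \tag{1}$$
Thus $J(a)=\int(a\,dA-dB)_+$ for $a\le1$, and $J(a)=\int(dB-a\,dA)_+$ for $a\ge1$. The function $J$ is 1-Lipschitz and nonincreasing on $[1,\infty)$. Both $J(a)$ and $J(a)/a$ are nondecreasing on $(0,1]$.

**Domination.** One pair *dominates* another if its profile is pointwise at least as large.

A supremum $J^*$ of profiles is again a profile. Indeed, $J^*(a)+(a-1)_+$ is convex and lies between $(a-1)_+$ and $a$. Its right derivative is therefore the distribution function of some $L\ge0$ with $\mathbb EL\le1$. Take $A$ to be the law of $L$, and take $B$ to have density $L$, with its remaining mass at a new point.

**Two summaries.** For $0<\eta\le\frac12$, define
$$V_\eta(J)=2\int_{1-\eta}^{1+\eta}J(a)\,da,\qquad R_\eta(J)=J(1-\eta)+J(1+\eta),\qquad V=V_{1/2}.$$
The first is a truncated variance of $L$, and the second measures its tails.

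We write $G(s)=2\Phi(s/2)-1$ for the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(s,1)$.

### 2.2 Noise distributions

Let $X\sim P$ have density $p$ on $\mathbb R^d$. Let $P_u$, with density $p_u$, be the law of $X+u$.

**Regular noise.** We call $P$ *regular* if $p$ has an integrable weak gradient and the *score* $S=-\nabla p(X)/p(X)$ has finite second moment. This is what we mean by finite Fisher information.

For regular noise, $\mathbb ES=0$. The matrix $\mathbb ESS^\top$ is positive definite, because a density cannot be constant along a direction. After a linear change of coordinates it is the identity, and we then call $P$ *normalized*. In these coordinates the Fisher ellipsoid is the ball $C_r=\{u:|u|\le r\}$.

Gaussian, Laplace, logistic and $K$-norm noise are all regular, continuous and log-concave. So are generalized Gaussians of shape at least 1.

**Elliptical noise.** We call $P$ *elliptical* if some invertible affine image of it is invariant under all orthogonal maps.

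We use the uniqueness part of [2, Theorem 2], in the special case of continuous densities.

**Theorem 1 (Cordero-Erausquin and Klartag).** *Let $X_1,X_2$ have continuous log-concave densities $e^{-\psi_1},e^{-\psi_2}$ on $\mathbb R^d$. If $\nabla\psi_1(X_1)$ and $\nabla\psi_2(X_2)$ have the same law, then the two densities are translates of each other.*

We also use Prékopa's theorem [9] that marginals of log-concave functions are log-concave. For log-concave $p$, it shows that
$$m_a(u)=\int\min(p_u,ap)=\tfrac{1+a}{2}-\mathbf{TV}_a(P_u,P)\quad\text{is log-concave in }u. \tag{2}$$

## 3 Membership inference and total variation

### 3.1 Security game

We use the add/remove game of [8]. Fix a nonempty compact *sensitivity set* $C\subset\mathbb R^d$ and a sampling rate $q\in(0,1]$.

1. The adversary chooses a dataset and a target record.
2. The challenger adds the target with probability $\frac12$.
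3. In each of $T$ steps, the challenger samples every record independently with probability $q$, applies a function that may depend on earlier outputs, and adds fresh noise from $P$. Adding the target to any sample changes the function's value by a vector in $C$.
4. The adversary sees all outputs and guesses whether the target was added.

Revealing which other records were sampled can only help the adversary, who can then subtract their contribution. Each step becomes the pair
$$\bigl(P,\ (1-q)P+qP_u\bigr),\qquad u\in C,$$
where $u$ is chosen from the history. Conversely, every rule for choosing $u$ arises when the target is the only record. The optimal advantage $\mathbf{Adv}(C,q,T)$ is thus the supremum, over these rules, of the total variation distance between the two transcripts.

Let $J_u$ be the profile of this pair, and let $K_u$ be the profile of $(P,P_u)$. The definition gives
$$J_u(1+qb)=q\,K_u(1+b)\qquad(b\in\mathbb R). \tag{3}$$

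**Definition 2.** The *per-step bound* is $\mathbf{Bd}(C,q,T)=\mathbf{TV}(A^{\otimes T},B^{\otimes T})$, where $(A,B)$ has profile $J^*=\sup_{u\in C}J_u$.

A shift $u^*\in C$ is a *worst-case shift* if $K_{u^*}\ge K_u$ for all $u\in C$.

The noise is *monotone in* a function $s:\mathbb R^d\to\mathbb R$ if $s(u)\le s(v)$ implies $K_u\le K_v$.

The next lemma is the argument of [8, 13] in our notation.

**Lemma 3.** *We have $\mathbf{Adv}\le\mathbf{Bd}$, with equality if $C$ has a worst-case shift. No bound obtained by replacing each step with a fixed pair that dominates all shifts in $C$ is smaller than $\mathbf{Bd}$.*

*Proof.* The total variation of a composition is $\mathbb E(1-L_1\cdots L_T)_+$, where the $L_t$ are the conditional likelihood ratios. By (1), for each $y\ge0$ the quantity $\mathbb E(1-yL)_+$ is monotone in the profile of $L$. Replacing the steps by dominating pairs, from last to first, therefore cannot decrease the total variation.

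This proves $\mathbf{Adv}\le\mathbf{Bd}$. It also proves minimality, since every dominating pair has profile at least $J^*$. If $u^*$ is a worst-case shift, then $J^*=J_{u^*}$ by (3), and using $u^*$ in every step attains $\mathbf{Bd}$. ∎

### 3.2 Bounding membership inference using the variance

**Lemma 4.**

*(i) Suppose every pair in a family has $V_\eta\le\bar V$ and $R_\eta\le\bar R$. Then every adaptive composition of $T$ such pairs has total variation at most $2\sqrt{T\bar V}+2T\bar R$.*

*(ii) Let $\mathcal F_T$ be families of pairs, with $T\to\infty$ along any sequence. Suppose that $T\sup_{\mathcal F_T}R_\eta\to0$ for each $\eta$, and that $T\sup_{\mathcal F_T}V\to s^2<\infty$. Then the supremum of the total variation over adaptive compositions of $T$ pairs from $\mathcal F_T$ tends to $G(s)$.*

The proof is in Appendix A. An adaptive adversary is thus limited by the largest of the integrals $V(J_u)$. The per-step bound pays for $V(\sup_uJ_u)$, the integral of the largest profile. The rest of the paper compares these two quantities.

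## 4 Membership inference bounds for composition with general noise

### 4.1 Warm up: Long runs of small shifts

**Notation.** For regular normalized noise, put
$$j_\theta(t)=\tfrac12\bigl(\mathbb E|\langle\theta,S\rangle-t|-|t|\bigr).$$
For $t\ge0$ we have $j_\theta(t)=\mathbb E(\langle\theta,S\rangle-t)_+$ and $j_\theta(-t)=j_{-\theta}(t)$. Hence $2\int j_\theta=\mathbb E\langle\theta,S\rangle^2=|\theta|^2$. Define $\lambda=\lambda(P)\ge0$ by
$$\lambda^2=2\int_{\mathbb R}\sup_{|\theta|\le1}j_\theta(t)\,dt=4\int_0^\infty\sup_{|\theta|\le1}\mathbb E(\langle\theta,S\rangle-t)_+\,dt. \tag{4}$$

**Lemma 5.** *Let $P$ be regular and normalized.*

*(i) For all $u$ and all $|b|\le\frac12$, we have $K_u(1+b)\le2\,\mathbb E\bigl(|\langle u,S\rangle|-|b|/2\bigr)_+$.*

*(ii) Fix $q$ and $\eta$, and let $J^*=\sup_{u\in C_r}J_u$. As $r\to0$, uniformly in $|\theta|\le1$,*
$$R_\eta(J^*)=o(r^2),\qquad V(J_{r\theta})=q^2r^2\bigl(|\theta|^2+o(1)\bigr),\qquad V(J^*)=q^2r^2\bigl(\lambda^2+o(1)\bigr).$$

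The proof is in Appendix B.

**Theorem 6 (Exact loss on long runs).** *Let $P$ be regular and normalized. Fix $q\in(0,1]$ and $\mu>0$, and let $r=\mu/\sqrt T$. As $T\to\infty$,*
$$\mathbf{Adv}(C_r,q,T)\to G(q\mu),\qquad \mathbf{Bd}(C_r,q,T)\to G(\lambda q\mu).$$
*Moreover $1\le\lambda\le\sqrt{2d}$, and $\lambda\le\sqrt d$ if $P$ is centrally symmetric.*

*Proof.* Apply Lemma 4(ii) first to the family $\{J_u:u\in C_r\}$, and then to the single profile $J^*$. Lemma 5(ii) verifies the hypotheses, with $s=q\mu$ and $s=\lambda q\mu$ respectively.

A single unit vector in (4) gives $\lambda\ge1$. Bounding $\langle\theta,S\rangle$ by $|S|$ gives $\lambda^2\le2\,\mathbb E|S|^2=2d$. For symmetric noise and $t\ge0$, we have $j_\theta(t)=\frac12\mathbb E(|\langle\theta,S\rangle|-t)_+$, which saves a factor of 2. ∎

So the Gaussian formula for the true advantage holds in this limit for every regular noise. The per-step bound recovers it only when $\lambda=1$.

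### 4.2 When the per-step bound is optimal

**Theorem 7 (Characterization).** *Let $P$ be regular, with a continuous log-concave density. The following are equivalent.*

- *(a) $P$ is elliptical.*
- *(b) $P$ is monotone in some function $s:\mathbb R^d\to\mathbb R$.*
- *(c) Every sensitivity set has a worst-case shift.*
- *(d) $\mathbf{Bd}(C,q,T)=\mathbf{Adv}(C,q,T)$ for all $C$, $q$ and $T$.*
- *(e) $\lambda(P)=1$, where $\lambda$ is computed after normalization.*

*Proof.* **(a)⇒(b).** Change coordinates so that $P$ is rotation invariant. By (2), $m_a$ is radial and log-concave, so it is nonincreasing in $|u|$. Take $s(u)=|u|$.

**(b)⇒(c).** The function $u\mapsto\int_0^\infty K_u(a)e^{-a}\,da$ is continuous, because translation is continuous in $L^1$. Let $u^*$ maximize it on $C$. By (b), each $u\in C$ satisfies $K_u\le K_{u^*}$ or $K_u\ge K_{u^*}$. In the second case, maximality and the continuity of profiles force $K_u=K_{u^*}$.

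**(c)⇒(d)** is Lemma 3.

**(d)⇒(e)** follows from Theorem 6, since $G$ is strictly increasing.

**(e)⇒(a).** Normalize $P$ and translate it to have mean zero. For each unit vector $\theta$, the continuous functions $j_\theta\le\sup_{|\theta'|\le1}j_{\theta'}$ have the same integral, so they are equal. Thus $t\mapsto\mathbb E|\langle\theta,S\rangle-t|$ does not depend on the unit vector $\theta$.

The second distributional derivative of this function is twice the law of $\langle\theta,S\rangle$. All unit projections of $S$ therefore have the same law. By the Cramér–Wold theorem, $OS$ has the law of $S$ for every orthogonal matrix $O$.

Now $OX$ has a continuous log-concave density, and its score is $OS$. By Theorem 1, the law of $OX$ is a translate of $P$. Both have mean zero, so they coincide. ∎

The restriction on the norm does not need log-concavity.

**Corollary 8.** *If a regular normalized noise is monotone in a norm, that norm is a multiple of the Euclidean norm. In particular, for $d\ge2$, no regular noise is monotone in an $\ell_k$ norm with $k\ne2$.*

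*Proof.* If $\|u\|=\|v\|$, then $K_{ru}=K_{rv}$ for all $r>0$. Lemma 5(ii) with $q=1$ gives $|u|=|v|$. For $k\neq 2$, the $\ell_k$ ball is not an ellipsoid. ∎

The loss also appears in the regime usual for DP-SGD, where the noise level is fixed and the sampling rate is small.

**Proposition 9 (Small sampling rates).** *Suppose $\ln p$ is Lipschitz. Fix $C$ and $\mu>0$, and let $q=\mu/\sqrt T$. Then $\mathbf{Adv}$ and $\mathbf{Bd}$ converge as $T\to\infty$, and their limits agree if and only if $C$ has a worst-case shift. If $P$ is normalized and $\lambda>1$, then $C_r$ has no worst-case shift for any sufficiently small $r>0$.*

*Proof.* The likelihood ratios $p_u/p$ for $u\in C$ are uniformly bounded, so the profiles $K_u$ vanish outside a fixed bounded interval. By (3), for each $\eta$ and all large $T$,
$$R_\eta(J^*)=0,\qquad V(J_u)=2q^2\int K_u,\qquad V(J^*)=2q^2\int\sup_{u\in C}K_u.$$
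Lemma 4(ii) gives both limits. They agree exactly when $\max_u\int K_u=\int\sup_uK_u$. By continuity, this says that a maximizer is a worst-case shift.

For the last claim, apply Lemma 5(ii) with $q=1$. It gives $V(J^*)>\sup_{u\in C_r}V(J_u)$ for all small $r$. ∎

**Remark 10 (Laplace noise).** For standard Laplace noise, the score has independent uniform $\pm1$ coordinates. For $d\ge2$, the directions $e_1$ and $(e_1+e_2)/\sqrt2$ give
$$\lambda^2\ge4\int_0^\infty\max\Bigl\{\tfrac12(1-t)_+,\ \tfrac14(\sqrt2-t)_+\Bigr\}dt=4-2\sqrt2>1.$$
So the monotonicity proposed in [8] fails, for the $\ell_1$ norm and for every other notion of sensitivity.

The conclusion they wanted for the $\ell_1$ ball is nevertheless true; compare Awan and Dong [1]. By (2), each $m_a$ attains its minimum over that ball at a vertex. All vertices give the same profile, so a vertex is a worst-case shift. Theorem 7 says that a non-elliptical noise in its class cannot have such a shift for every sensitivity set.

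**Remark 11 (The assumptions).** Regularity and continuity cannot both be dropped. Take the uniform distribution on the simplex $\{x\in\mathbb R^{d+1}:x_i\ge0,\ \sum x_i=1\}$, and a shift $u$ with $\sum u_i=0$. The simplex meets its translate in a copy of itself scaled by $1-\|u\|_1/2$, or not at all [11]. Hence
$$K_u(a)=\min(a,1)\Bigl(1-\bigl(1-\|u\|_1/2\bigr)_+^d\Bigr).$$
This log-concave noise is monotone in the $\ell_1$ norm on its hyperplane, and it is not elliptical for $d\ge2$.

Log-concavity is needed for (e)⇒(a). For $d\ge2$, a mixture of two disjointly supported translates of a regular radial density has a rotation-invariant score, but it is not elliptical.

### 4.3 How much the per-step bound can lose

For $M>1$, consider the Laplace density with a flat top,
$$h_M(x)=\frac1{2M}\exp\bigl(-M(|x|-w)_+\bigr),\qquad w=M-\frac1M.$$
Its score takes each of the values $\pm M$ with probability $1/(2M^2)$, and is $0$ otherwise. Any product of such densities is symmetric, continuous, log-concave, regular and normalized.

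**Theorem 12 (Worst loss in dimension $d$).** *The supremum of $\lambda(P)$ over regular, centrally symmetric noise in $\mathbb R^d$ is $\sqrt d$. It is approached by log-concave noise with independent coordinates.*

*Proof.* The upper bound is in Theorem 6. For the lower bound, give coordinate $i$ the density $h_{M_i}$, where $M_i=k^i$ and $k>1$. For $t\ge0$ we have $j_{e_i}(t)=(M_i-t)_+/(2M_i^2)$. Using $\theta=e_i$ on the interval $[M_i/k,M_i]$ in (4) gives $\lambda^2\ge d(1-1/k)^2$. Let $k\to\infty$. ∎

In this example each direction leaks at a different scale. An adversary must divide a shift among the directions, but a dominating pair pays for all the scales in full. We now show that only about $\log T$ scales can matter in $T$ steps. We need the following estimate, proved in Appendix C.

**Lemma 13.** *For $0\le\alpha\le\beta\le1$,*
$$\mathbf{TV}\bigl(\mathrm{Bin}(T,\alpha),\mathrm{Bin}(T,\beta)\bigr)\ge\frac3{40}\min\Bigl\{1,\frac{T(\beta-\alpha)}{\sqrt{1+T\beta}}\Bigr\}.$$

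**Theorem 14 (Worst loss in $T$ steps).**

*(i) For every noise density and all $C$, $q$ and $T$,*
$$\mathbf{Bd}(C,q,T)\le240\sqrt{1+\ln T}\cdot\mathbf{Adv}(C,q,T).$$

*(ii) Fix $q\in(0,1]$ and $\kappa>0$. Let $d=\lfloor\frac14\log_2T\rfloor$ and $r=\kappa/(q\sqrt{Td})$, and let the noise have density $\prod_{i=1}^dh_{2^i}(x_i)$. Then*
$$\mathbf{Adv}(C_r,q,T)\le\frac{6\kappa}{\sqrt d}\ \text{ for all large }T,\qquad \liminf_{T\to\infty}\mathbf{Bd}(C_r,q,T)\ge G(\kappa/4).$$

Taking $\kappa=1$ shows that the order $\sqrt{\log T}$ in (i) is optimal. Letting $\kappa$ grow sufficiently slowly gives $\mathbf{Adv}\to0$ and $\mathbf{Bd}\to1$.

*Proof of (i).* Let $\omega=\mathbf{Adv}(C,q,T)$. The claim is immediate if $\omega=0$ or $\omega\ge1/30$. Otherwise put $\delta=14\omega<\frac12$. Fix $u\in C$ and $0<b\le\delta$, and write $(A,B)$ for the pair with shift $u$.

To bound $J_u(1+b)$, take the event $E=\{dB>(1+b)\,dA\}$, and set $\alpha=A(E)$ and $\beta=B(E)$. To bound $J_u(1-b)$, take $E=\{dB<(1-b)\,dA\}$, and set $\alpha=B(E)$ and $\beta=A(E)$. In both cases, $\Delta=\beta-\alpha$ is at least the value being bounded, and $\beta\le\min(1,2\Delta/b)$.

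An adversary can use $u$ in every step and count the occurrences of $E$. Since $\omega<3/40$, Lemma 13 gives
$$T\Delta\le\delta\sqrt{1+T\beta}.$$
The bound $\beta\le1$ yields $T\Delta\le\delta\sqrt{2T}$. The bound $\beta\le2\Delta/b$ yields $T\Delta\le\delta+2\delta^2/b\le3\delta^2/b$. Taking the supremum over $u$, we get
$$T\,J^*(1\pm b)\le\min\bigl\{\delta\sqrt{2T},\ 3\delta^2/b\bigr\}\qquad(0<b\le\delta).$$

At $b=\delta$ this gives $TR_\delta(J^*)\le6\delta$. Splitting the integral at $b=\delta/\sqrt T$ gives
$$TV_\delta(J^*)\le4\delta^2\bigl(\sqrt2+\tfrac32\ln T\bigr)\le6\delta^2(1+\ln T).$$
By Lemma 4(i),
$$\mathbf{Bd}\le5\delta\sqrt{1+\ln T}+12\delta\le238\,\omega\sqrt{1+\ln T}.\qquad∎$$

*Proof of (ii).* We have $|S|\le2^{d+1}\le2T^{1/4}$, so $r\sup|S|\to0$. By Lemma 5(i) and the monotonicity of profiles, all $K_u$ with $u\in C_r$ vanish outside an interval shrinking to $\{1\}$. In particular, $R_\eta(J^*)=0$ for each $\eta$ and all large $T$.

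Integrate Lemma 5(i), using (3) and $\int(x-|b|/2)_+\,db=2x^2$ for $x\ge0$. This gives
$$V(J_u)\le8q^2r^2,\qquad V(J^*)\le8q^2r^2d.$$
The first inequality and Lemma 4(i) give $\mathbf{Adv}\le2\sqrt8\,\kappa/\sqrt d\le6\kappa/\sqrt d$.

For the lower bound, fix $i$, and let $M=2^i$ and $w=M-1/M$. The event $\{x_i\ge w+r\}$ has probability $1/(2M^2)$ under $P_{re_i}$, and probability $e^{-Mr}/(2M^2)$ under $P$. For large $T$ we have $Mr\le1$ for every $i\le d$. So for $0\le b\le Mr/2$,
$$K_{re_i}(1+b)\ge\frac{1-(1+b)e^{-Mr}}{2M^2}\ge\frac{1-e^{-Mr/2}}{2M^2}\ge\frac r{8M}.$$

The intervals $[2^ir/4,\,2^ir/2]$ have disjoint interiors. By (3), each of them contributes at least $q^2r^2/16$ to $V(J^*)$. Therefore
$$\kappa^2/16\le T\cdot V(J^*)\le8\kappa^2.$$
Apply Lemma 4(ii) along any subsequence on which $T\cdot V(J^*)$ converges. ∎

## 5 Conclusion

Among continuous log-concave densities with finite Fisher information, the monotonicity behind the optimal Gaussian bound holds exactly for elliptical noise. For every other noise in that class, even the best dominating pair overstates the advantage on long runs of small shifts from the Fisher ellipsoid. The loss can approach $\sqrt d$ for symmetric noise, and its worst order in the number of steps is $\sqrt{\log T}$.

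Two cases of the characterization remain open. We do not know whether monotonicity forces a regular noise to be elliptical without log-concavity. We also do not classify the monotone log-concave noises that are discontinuous or have infinite Fisher information, a class that includes the simplex example.

## A Proof of Lemma 4

Let $Z$ be standard normal, with density $\varphi$. For $x,v\ge0$, put
$$f_v(x)=\mathbb E\bigl(1-xe^{\sqrt vZ-v/2}\bigr)_+.$$
The total variation of a composition is $\mathbb Ef_0(L_1\cdots L_T)$.

We have $f_v(1)=G(\sqrt v)$. The difference $f_v-f_0$ is nonnegative and largest at $x=1$, so
$$f_0\le f_v\le f_0+G(\sqrt v). \tag{5}$$
For $v,x>0$, differentiation gives
$$g_v(x):=x^2f_v''(x)=\frac1{\sqrt v}\,\varphi\Bigl(\frac{\ln x-v/2}{\sqrt v}\Bigr),\qquad \partial_vf_v=\tfrac12g_v,\qquad\int_0^\infty g_v(xa)\frac{da}a=1.$$
Set $g_v(0)=0$.

Since $f_v(y)=\int_0^\infty f_v''(b)(b-y)_+\,db$, equation (1) gives
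$$\mathbb Ef_v(xL)-f_v(x)=\int_0^\infty g_v(xa)\,\frac{J(a)}{a^2}\,da.$$
Outside $[1-\eta,1+\eta]$, the monotonicity properties of profiles give $J(a)/a\le2R_\eta(J)$. Therefore
$$\mathbb Ef_v(xL)-f_v(x)=\int_{1-\eta}^{1+\eta}g_v(xa)\frac{J(a)}{a^2}\,da+\rho,\qquad0\le\rho\le2R_\eta(J). \tag{6}$$

**Part (i).** On the interval in (6), we have $a^{-2}\le4$ and $g_v\le(2\pi v)^{-1/2}$. Apply (6) conditionally at each step. Together with (5) and $G(s)\le s/\sqrt{2\pi}$, this bounds the total variation by
$$\frac{\sqrt v}{\sqrt{2\pi}}+\frac{2T\bar V}{\sqrt{2\pi v}}+2T\bar R.$$
Take $v=2T\bar V$, or let $v\to0$ if $\bar V=0$.

**Part (ii).** Fix $\varepsilon>0$. For $v\in[\varepsilon,\varepsilon+s^2]$, the function $g_v(x)$ is bounded and Lipschitz in $(v,\ln x)$. Also $0\le V-V_\eta\le R_\eta$. Hence, uniformly in $x$ and $v$,
$$\mathbb Ef_v(xL)-f_v(x)=\tfrac12g_v(x)V(J)+O\bigl(\eta V(J)+R_\eta(J)\bigr).$$
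Whenever both $v$ and $v+s^2/T$ lie in that range, we also have
$$f_{v+s^2/T}(x)-f_v(x)=\tfrac12g_v(x)\frac{s^2}T+O(T^{-2}).$$
Since $g_v\ge0$ and $\eta$ is arbitrary, every pair in $\mathcal F_T$ satisfies
$$\mathbb Ef_v(xL)\le f_{v+s^2/T}(x)+o(1/T),$$
uniformly. Equality holds, up to $o(1/T)$, for any sequence of pairs with $T\cdot V(J)\to s^2$.

Apply this conditionally at steps $T,T-1,\dots,1$, starting from $v=\varepsilon$. Every adaptive composition satisfies
$$\mathbb Ef_\varepsilon(L_1\cdots L_T)\le G\bigl(\sqrt{\varepsilon+s^2}\bigr)+o(1).$$
Repeating a pair with $T\cdot V(J)\to s^2$ in every step gives equality up to $o(1)$. Finally, use (5) and let $\varepsilon\to0$. ∎

## B Proof of Lemma 5

**Part (i).** For $a>0$, integrate the derivative of $a^{1-y}p_{yu}$ over $y\in[0,1]$. Writing $S(x)=-\nabla p(x)/p(x)$, we obtain, for almost every $x$,
$$p_u(x)-ap(x)=\int_0^1a^{1-y}\bigl(\langle u,S(x-yu)\rangle-\ln a\bigr)\,p(x-yu)\,dy.$$
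Take the positive part if $a\ge1$ and the negative part if $a\le1$, and integrate over $x$. This gives
$$K_u(a)\le\max(1,a)\,\mathbb E\bigl(|\langle u,S\rangle|-|\ln a|\bigr)_+.$$
For $a=1+b$ with $|b|\le\frac12$, we have $a\le2$ and $|\ln a|\ge|b|/2$.

**Part (ii).** For fixed $c>0$,
$$\mathbb E(r|S|-c)_+\le\frac{r^2}c\,\mathbb E\bigl[|S|^2;\ |S|>c/r\bigr]=o(r^2). \tag{7}$$
By (3), the monotonicity of profiles and part (i), we have $R_\eta(J^*)\le4\,\mathbb E(r|S|-\eta/2)_+=o(r^2)$.

Next, put $k_{r,\theta}(t)=K_{r\theta}(1+rt)/r$. By (3),
$$V(J_{r\theta})=2q^2r^2\int_{|t|\le1/(2qr)}k_{r,\theta}(t)\,dt.$$
The same formula holds for $V(J^*)$, with $\sup_{|\theta|\le1}k_{r,\theta}$ as the integrand.

For $rt>-1$,
$$k_{r,\theta}(t)=\frac12\int\Bigl|\frac{p_{r\theta}-p}r-tp\Bigr|-\frac{|t|}2.$$
Because $p$ has an integrable weak gradient, $(p_{r\theta}-p)/r\to\langle\theta,S\rangle p$ in $L^1$, uniformly in $|\theta|\le1$. Thus, for each $t$, we have $k_{r,\theta}(t)\to j_\theta(t)$ uniformly in $\theta$.

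For $|t|\le1/(2r)$, part (i) bounds $k_{r,\theta}(t)$ by $2\,\mathbb E(|S|-|t|/2)_+$. This function is integrable in $t$, and it also bounds $j_\theta(t)$. For larger $|t|$, monotonicity and (7) give $k_{r,\theta}(t)=o(r)$ uniformly. That remaining range has length at most $1/(qr)$, so it contributes $o(1)$.

Dominated convergence now gives both formulas for $V$. ∎

## C Proof of Lemma 13

Let $m=\sqrt{1+T\beta}$, and let $F(k)$ be $\frac12+\frac{k-T\alpha}{10m}$ clipped to $[0,1]$. For $N\sim\mathrm{Bin}(T-1,y)$,
$$\frac{d}{dy}\,\mathbb EF\bigl(\mathrm{Bin}(T,y)\bigr)=T\,\mathbb E\bigl[F(N+1)-F(N)\bigr]\ge0.$$

Suppose $\alpha\le y\le\alpha+\min(\beta-\alpha,\,m/T)$. Then $|\mathbb EN-T\alpha|\le m+1\le2m$ and $\operatorname{Var}N\le m^2$. By Chebyshev's inequality, $|N-T\alpha|\le4m$ with probability at least $\frac34$. On that event, $F(N+1)-F(N)=1/(10m)$.

The derivative is therefore at least $3T/(40m)$ throughout this range of $y$. Integrate from $\alpha$ to $\beta$. Since $0\le F\le1$, the resulting difference of expectations is at most the total variation distance. ∎
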